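# Tight Timing Conditions for Resilient Cyber-Physical Systems under Derivative Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Resilient architectures protect a cyber-physical system (CPS) by taking the actuator back from an attacker after a bounded time. Al Maruf et al. gave sufficient conditions on the timing of such architectures for a constraint $h\ge0$ of relative degree $r$. They use one constant lower bound on the $r$-th derivative of $h$ in each cyber status. In this paper, we determine what such bounds can certify. We assume smooth dynamics, continuous feedback, a negative bound under attack and a positive bound in recovery.

We first weaken their conditions and enlarge their level set to a set that is exact whenever the bounds are attained. We then show that for $r\ge2$ every attack-free trajectory certified by their theorem is unbounded. Using two-sided derivative bounds, we give a static feedback that keeps $h$ in an interval $[0,H]$ under infinitely many attacks, and we prove a matching lower bound for all causal policies.

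Specifically, consider a chain of $r\ge2$ integrators with symmetric input bounds, where the attacker's authority does not grow during an attack. Let the recovery time be $1+\varepsilon$ times the time needed to cancel the impulse $D$ of one attack. A finite $H$ exists if and only if $\varepsilon>0$. For $0<\varepsilon\le1$, the optimal $H$ is $D\,(\Theta(1)(r-1)T_0/\varepsilon)^{r-1}$, where $T_0$ is the cycle length at $\varepsilon=0$ and the constants are absolute. For $r=2$ we find the leading constant as $\varepsilon\to0$. We illustrate the results on adaptive cruise control.

## 1 Introduction

An attacker who controls the software of a CPS can drive its plant to an unsafe state. Cyber resilient architectures (CRAs) limit the damage by restoring or restarting the controller [2, 3, 4]. The plant then passes through repeated cycles of corruption, restart and recovery. The designer must decide how long each phase may last.

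Al Maruf, Niu, Clark, Mertoguno and Poovendran [1] placed these architectures in one hybrid model. Their main result, Theorem 5.3 of [1], bounds the $r$-th derivative of the safety function $h$ below by a constant $s_j$ in each phase $j$. It asks the controller to return the state to a set on which $h$ and its first $r-1$ derivatives are at least given nonnegative constants.

That theorem is only sufficient. Moreover, for $r\ge2$ it forbids $h$ from decreasing between attack cycles, and we will see that this forces the state to drift without bound. A vehicle certified in this way avoids its leader by falling ever farther behind. Our contributions are as follows.

- **An exact safety condition (Theorem 5.4).** For continuous feedback, with a negative bound under attack and a positive one in recovery, we prove safety from a larger set under weaker hypotheses than [1]. When the bounds are attained, no policy is safe outside this set.
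- **Bounded operation (Theorem 5.6).** For $r\ge2$ and two-sided derivative bounds, we give explicit timing conditions and a static feedback that keep $0\le h\le H$ forever.
- **A matching lower bound (Theorem 5.7 and Corollary 5.8).** For the symmetric integrator chain described in the abstract, the optimal range $H^*$ is infinite when $\varepsilon\le0$. For $0<\varepsilon\le1$,
$$\frac D4\Big(\frac{(r-1)T_0}{24\,\varepsilon}\Big)^{r-1}\le H^*\le 4D\Big(\frac{10(r-1)T_0}{\varepsilon}\Big)^{r-1}.$$
For $r=2$ we obtain the leading constant (Proposition 5.9).
- **A threshold for individual nonlinear plants (Corollary 5.10).** For plants of full relative degree whose attacker's authority does not grow during an attack, the same condition decides whether a fast architecture can hold the state near a rest point, apart from the borderline case.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the problem. Section 5 contains the results and proofs, Section 6 gives a case study, and Section 7 concludes.

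## 2 Related Works

Timing conditions for CRAs of relative degree one appear in [5], and [1] extends them to any relative degree. Later work treats interconnected systems through resilience indices [6] and segmented criticality indices [7]. Both use conditions on the first derivative of $h$, which does not contain the input when $r\ge2$. Garg et al. [8] handle repeated attacks when the actuators that remain secure can maintain safety by themselves. All of these conditions are sufficient only. Hamilton–Jacobi reachability [9] characterizes safe sets for a given plant, but gives no explicit dependence on the timing parameters.

In the absence of attacks, Doeser et al. [10] and Breeden and Panagou [11] build invariant sets by predicting $h$ under a constant $r$-th derivative. Theorem 5.4 extends their idea to attack schedules.

Our bounded design uses the sliding variable of Slotine and Li [12]. Its intermediate functions are those of exponential and high-order barrier functions [13, 14]. Bounded control of integrator chains is treated by Teel [15]. The closest result to Theorem 5.6 is that of Wang et al. [16], who keep a saturated chain bounded under integral-bounded disturbances by low-gain feedback. Their controller never loses the actuator. Bouvier et al. [17] study reach times of integrators that lose some actuators permanently.

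Our lower bound rests on a one-sided inequality of Landau–Kolmogorov type. Testing against a kernel and integrating by parts is a standard method for such inequalities; see [18, 19] for background. To our knowledge, the matching bounds on recovery time and range are new.

## 3 System and Threat Model

### 3.1 System Model

We write $a_+=\max(a,0)$ and compare vectors entrywise. The norm $\|\cdot\|_1$ is taken on $[0,\infty)$. The plant is
$$\dot x_t=f(x_t)+g(x_t)u_t,\qquad x_t\in\mathbb R^n,$$
and its safety set is $\mathcal C=\{x:h(x)\ge0\}$. We assume that $f,g,h$ are smooth and that solutions exist for all time under admissible inputs.

The function $h$ has relative degree $r\ge1$. That is, $L_gL_f^ih\equiv0$ for $i<r-1$, and $L_gL_f^{r-1}h$ never vanishes. We put $p=r-1$ and
$$h^i=L_f^ih\ \ (i\le p),\qquad h^r(x,u)=L_f^rh(x)+L_gL_f^{p}h(x)u,\qquad z(x)=(h^0(x),\dots,h^{p}(x)).$$
The differentials of $h^0,\dots,h^p$ are linearly independent at every point [20, Lemma 4.1.1].

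The *jet* of a function $y$ is $Jy=(y,\dot y,\dots,y^{(p)})$. The output $y(t)=h(x_t)$ satisfies $Jy(t)=z(x_t)$, and $y^{(r)}=h^r(x_t,u_t)$ almost everywhere. We call $x$ a *rest state at level $c$* if $z(x)=(c,0,\dots,0)$.

### 3.2 Threat Model

Following [1], the cyber subsystem has locations $l_1,\dots,l_k$, where $k\ge2$, with compact convex input sets $\mathcal U_1,\dots,\mathcal U_k$. Location $l_1$ is the corrupted status and $l_k$ is the recovered status.

In $l_j$ with $j<k$, the adversary chooses any measurable input in $\mathcal U_j$. A restart corresponds to $\mathcal U_j=\{0\}$. In $l_k$ the defender chooses the input. As in Theorem 5.3 of [1], feedback is applied in continuous time.

## 4 Cyber Resilient Framework

### 4.1 Timing Behaviors

Fix timing parameters $\tau_1,\dots,\tau_k>0$, and let $\tau_a=\sum_{j<k}\tau_j$ and $T=\tau_a+\tau_k$. A *block* spends time $\tau_j$ in $l_j$, for $j=1,\dots,k$ in order. A *wait* is a stay in $l_k$ of any length in $[0,\infty]$.

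A *schedule* $\ell:[0,\infty)\to\{1,\dots,k\}$ alternates waits and blocks, starting with a wait. The adversary chooses the schedule. The times in the closed waiting intervals are *ready times*, since a new attack may start at any of them. The *periodic schedule* $\ell_0$ has all waits of length zero.

For a vector $s=(s_1,\dots,s_k)$, define
$$S(t)=\int_0^ts_{\ell_0(\theta)}\,d\theta,\qquad \sigma=\frac{S(T)}T=\frac1T\sum_{j=1}^ks_j\tau_j .$$
Let $Y^{z,\ell}$ be the solution of $Y^{(r)}(t)=s_{\ell(t)}$ with $JY(0)=z$.

### 4.2 The Known Sufficient Condition

In this notation, Theorem 5.3 of [1] reads as follows. Let $c=(c_0,\dots,c_p)\ge0$ and $\mathcal A=\{x:z(x)\ge c\}$. Suppose that a feedback $\mu$ with values in $\mathcal U_k$ and an extended class $\mathcal K$ function $\alpha$ satisfy:

- **(C1)** $h^r(x,u)\ge s_j$ on $\mathcal C\times\mathcal U_j$ for each $j<k$.
- **(C2)** $h^r(x,\mu(x))\ge s_k$ on $\mathcal C\setminus\mathcal A$.
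- **(C3)** $h^r(x,\mu(x))\ge-\alpha(h^p(x)-c_p)$ on $\mathcal A$.
- **(C4)** $Y^{c,\ell_0}\ge0$ on $[0,T]$ and $JY^{c,\ell_0}(T)\ge c$.

Then trajectories from $\mathcal A$ stay in $\mathcal C$ and lie in $\mathcal A$ at every ready time.

### 4.3 Problem Formulation

**Problem 4.1.** Given constant bounds on $h^r$ in each location, find the initial states and timing parameters for which safety can be guaranteed. Find also the smallest $H$ for which $0\le h(x_t)\le H$ can be guaranteed for all $t\ge0$.

Our positive results use continuous static feedback and hold for every closed-loop solution. Our negative results hold for every *causal policy*. This is any deterministic rule that uses the time and the history of states, inputs and locations, and yields well-defined trajectories. The negative results need the reverse of the bounds in (C1) and (C2).

**Definition 4.2.** The vector $s$ is *enforceable* on a set $\mathcal N$ if there are locally Lipschitz maps $u_j:\mathbb R^n\to\mathcal U_j$ such that, for all $x\in\mathcal N$,
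$$h^r(x,u_j(x))\le s_j\ \ (j<k),\qquad h^r(x,u)\le s_k\ \ \text{for all }u\in\mathcal U_k .$$

For the chain $y^{(r)}=u$, the values $s_j=\min\mathcal U_j$ for $j<k$ and $s_k=\max\mathcal U_k$ are enforceable. They also satisfy (C1), and (C2) holds with $\mu\equiv s_k$. In such a situation we say that the bounds are *attained*.

## 5 Proposed Solution Approach

We begin with three lemmas. We then treat safety, bounded operation and optimality, in that order.

### 5.1 Preliminaries

The first lemma is a burst bound of the kind used in network calculus [21].

**Lemma 5.1.** *Let $\rho\le\min(\sigma,s_k)$ and $Q=\sum_{j<k}(\rho-s_j)_+\tau_j$. For every schedule and all $0\le t'\le t$,*
$$\int_{t'}^t(\rho-s_{\ell(\theta)})\,d\theta\le Q .$$

*Proof.* Deleting the waits does not decrease the integral, because $\rho\le s_k$. What remains is an interval of the periodic schedule. Deleting whole periods does not decrease the integral either, because $\rho\le\sigma$. The rest is shorter than $T$, so it spends at most $\tau_j$ in each $l_j$. ∎

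We use the Laguerre polynomials $L_m^{(a)}(t)=\sum_{i=0}^m\binom{m+a}{m-i}\frac{(-t)^i}{i!}$. For $a,b>-1$ they satisfy [22, Chapter 18]
$$\int_0^\infty t^be^{-t}L_i^{(b)}L_j^{(b)}\,dt=\delta_{ij}\frac{\Gamma(j+b+1)}{j!},\qquad L_m^{(a)}=\sum_{i=0}^m\binom{a-b+i-1}{i}L_{m-i}^{(b)},\tag{1}$$
$$\big(L_m^{(a)}\big)'=-L_{m-1}^{(a+1)},\qquad \big(e^{-t}L_m^{(a)}\big)'=-e^{-t}L_m^{(a+1)}.\tag{2}$$
The next lemma will bound the control effort of our feedback.

**Lemma 5.2.** *For $p\ge1$, the constant $\kappa_p=p+\int_0^\infty e^{-t}|L^{(2)}_{p-1}(t)|\,dt$ is at most $5p$.*

*Proof.* Let $I_b=\int_0^\infty t^be^{-t}(L_{p-1}^{(2)})^2dt$. By (1), $I_0=\sum_{i=1}^pi^2\le p^3$.

For $a=2$ and $b=5/4$, the coefficients in (1) are
$$\binom{i-1/4}{i}=\prod_{m=1}^i\Big(1-\frac1{4m}\Big)\le(i+1)^{-1/4}.$$
For $j\le p-1$, log-convexity of $\Gamma$ gives $\Gamma(j+9/4)/j!\le(j+1)(j+2)^{1/4}\le p(p+1)^{1/4}$. Since $\sum_{i=1}^pi^{-1/2}\le2\sqrt p-1$, we get
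$$I_{5/4}\le p(p+1)^{1/4}(2\sqrt p-1)\le p^{7/4}\Big(1+\frac1{4p}\Big)\Big(2-\frac1{\sqrt p}\Big)\le2p^{7/4}.$$
Split the integral in $\kappa_p$ at $t=1/p$ and apply the Cauchy–Schwarz inequality to each part:
$$\int_0^\infty e^{-t}|L_{p-1}^{(2)}|\,dt\le\Big(\frac{I_0}p\Big)^{1/2}+\Big(I_{5/4}\int_{1/p}^\infty t^{-5/4}dt\Big)^{1/2}\le p+\sqrt8\,p<4p .\qquad∎$$

The last lemma supplies the test function for the lower bound.

**Lemma 5.3.** *Let $\gamma_r=\binom{2r}{r}/r!$ and $\eta>0$. There is a smooth function $\varphi\ge0$ on $[0,\infty)$, with all derivatives integrable, such that*
$$\varphi(0)=1,\qquad\|\varphi\|_1=1,\qquad(-1)^i\varphi^{(i)}(0)\ge0\ \text{ for all }i,\qquad\|\varphi^{(r)}\|_1\le\gamma_r+\eta .$$

*Proof.* For an integer $N>r$, let $K=L_{N-1}^{(1)}$, so that $K(0)=N$. By (1) and (2), for $i\le r$,
$$\int_0^\infty e^{-t}(K^{(i)})^2dt=\sum_{m=i}^{N-1}\binom mi^2\le N\Big(\frac{N^i}{i!}\Big)^2,$$
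with equality when $i=0$. Put $\varphi(t)=N^{-2}e^{-t/N}K(t/N)^2$. The first two properties follow at once. The third holds because $K(-t)$ and $e^t$ have nonnegative Taylor coefficients.

Leibniz's rule and the Cauchy–Schwarz inequality give
$$\|\varphi^{(r)}\|_1\le N^{-1-r}\sum_{d=0}^r\binom rd\sum_{i=0}^d\binom di\frac{N^{d+1}}{i!\,(d-i)!}=\sum_{d=0}^r\binom rd\binom{2d}{d}\frac{N^{d-r}}{d!}.$$
The right side tends to $\gamma_r$ as $N\to\infty$. ∎

### 5.2 Control Synthesis and Timing Parameters for Safety

We replace the level set $\mathcal A$ by the set from which the worst predicted output stays nonnegative. Let $W(t)=\inf_\ell Y^{0,\ell}(t)$, and define
$$\mathcal Z=\Big\{z\in\mathbb R^r:\ \sum_{i=0}^pz_i\frac{t^i}{i!}+W(t)\ge0\ \ \forall t\ge0\Big\},\qquad\mathcal A^*=\{x:z(x)\in\mathcal Z\}.$$
In the usual case $s_k=\max_js_j$, the function $W$ is the explicit spline $Y^{0,\ell_0}$. Indeed, a schedule that has waited for a total time $\Delta$ by time $t$ satisfies $\int_0^ts_\ell=s_k\Delta+S(t-\Delta)\ge S(t)$.

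**Theorem 5.4.** *Let $r\ge1$ and $s_1<0<s_k$.*

*(a) Suppose that (C1) holds and that a continuous $\mu:\mathbb R^n\to\mathcal U_k$ satisfies $h^r(x,\mu(x))\ge s_k$ on $\mathcal C\setminus\mathcal A^*$. Then every trajectory from $\mathcal A^*$ stays in $\mathcal C$ and lies in $\mathcal A^*$ at every ready time.*

*(b) If $s$ is enforceable on $\mathcal C$, no causal policy guarantees safety from any state outside $\mathcal A^*$.*

*(c) The set $\mathcal Z$ is nonempty if and only if $\sigma\ge0$. If $\sigma>0$, then $c^*=-\inf_tW(t)$ is finite, and a rest state lies in $\mathcal A^*$ exactly when its level is at least $c^*$.*

*(d) If $c\ge0$ satisfies (C4), then $\mathcal A\subseteq\mathcal A^*$. Hence, for continuous $\mu$, conditions (C1), (C2) and (C4) imply the hypotheses of (a).*

*Proof.* A vector $z$ lies in $\mathcal Z$ exactly when $Y^{z,\ell}\ge0$ for every schedule $\ell$. Thus $\mathcal Z$ is closed, increasing an entry preserves membership, and $\mathcal A^*\subseteq\mathcal C$. Any schedule can be appended at a ready time. Therefore
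$$z\in\mathcal Z\ \text{ and }\ t\text{ is a ready time of }\ell\quad\Longrightarrow\quad JY^{z,\ell}(t)\in\mathcal Z.\tag{3}$$

(a) We first prove a comparison claim. Let $x_0\in\mathcal A^*$ and $Y=Y^{z(x_0),\ell}$. Suppose that $x_t\notin\mathcal A^*$ at almost every time $t\le\bar t$ spent in $l_k$. We claim that $Jy\ge JY$ on $[0,\bar t]$, and in particular that $y\ge0$ there.

Let $t^*\le\bar t$ be the largest time such that $y\ge0$ on $[0,t^*]$. On this interval $y^{(r)}\ge Y^{(r)}$ almost everywhere, so $Jy\ge JY$.

Suppose that $t^*<\bar t$. Then $y(t^*)=0\le Y(t^*)$. Since $y-Y$ is nonnegative and nondecreasing on $[0,t^*]$, it vanishes there. Hence $Jy(t^*)=JY(t^*)$. Let $l_j$ be the location just after $t^*$. There are three cases.

1. *The common jet is nonzero.* Its first nonzero entry is positive because $Y\ge0$. So $y>0$ just after $t^*$.
2. *The jet is zero and $j=k$.* Since $s_1<0$, we have $0\notin\mathcal Z$, so $x_{t^*}\in\mathcal C\setminus\mathcal A^*$. By continuity $y^{(r)}>0$, and hence $y>0$, just after $t^*$.
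3. *The jet is zero and $j<k$.* Then $s_j\ge0$ because $Y\ge0$. Since $dh\ne0$, a nearby point with $h(x)<0$ is within distance $O(|h(x)|)$ of $\mathcal C$. So (C1) gives $h^r(x,u)\ge-L(-h(x))_+$ near $x_{t^*}$, for some $L$ and all $u\in\mathcal U_j$. The function $M(t)=\max_{[t^*,t]}(-y)_+$ then satisfies $M(t)\le L(t-t^*)^rM(t)/r!$. It therefore vanishes for $t$ near $t^*$.

Each case contradicts the maximality of $t^*$, which proves the claim.

Next, $\mathcal A^*$ is invariant in $l_k$. Otherwise there are times $t'<t''$ in one stay in $l_k$ with $x_{t'}\in\mathcal A^*$ and $x_t\notin\mathcal A^*$ on $(t',t'']$. Apply the claim from time $t'$ with the attack-free schedule. Together with (3), it gives $x_{t''}\in\mathcal A^*$, a contradiction.

Finally, consider a block that starts in $\mathcal A^*$ at time $0$. The state must visit $\mathcal A^*$ during $[\tau_a,T]$, since otherwise the claim and (3) would give $x_T\in\mathcal A^*$. The claim gives safety until the first such visit. Invariance then keeps the state in $\mathcal A^*$ until the next block. Induction on the blocks proves (a).

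(b) If $x_0\notin\mathcal A^*$, then $Y^{z(x_0),\ell}(t)<0$ for some $\ell$ and $t$. The adversary uses this schedule and the inputs $u_j$. If the state stayed in $\mathcal C$, integration would give $y(t)\le Y^{z(x_0),\ell}(t)<0$, a contradiction.

(c) If $\sigma<0$, then $Y^{z,\ell_0}(t)=\sigma t^r/r!+O(t^p)\to-\infty$ for every $z$. If $\sigma\ge0$, Lemma 5.1 with $\rho=\min(\sigma,s_k)$ gives
$$W(t)\ge\rho\frac{t^r}{r!}-Q\frac{t^p}{p!}.$$
So $(0,\dots,0,Q)\in\mathcal Z$, and $W$ is bounded below when $\sigma>0$. The statement on rest states is then the definition of $\mathcal Z$.

(d) By (C4), if $JY\ge c$ at the start of a block, then $Y\ge0$ during the block and $JY\ge c$ at its end. During a wait, a nonnegative jet is nondecreasing because $s_k>0$. Thus $Y^{c,\ell}\ge0$ for every $\ell$, so $c\in\mathcal Z$. ∎

The theorem drops (C3) and imposes (C2) on a smaller set, leaving the policy free inside $\mathcal A^*$. It also replaces the search for a vector $c$ satisfying (C4) by the single inequality $\sum_js_j\tau_j\ge0$. By part (b), applied to the integrator chain, no larger set of jets can be certified from the same constants.

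The next result shows why the level set $\mathcal A$ cannot be used for bounded operation.

**Proposition 5.5.** *Let $r\ge2$, $c\ge0$ and $s_k>0$, and let a continuous $\mu$ satisfy (C2). Then every attack-free trajectory that stays in $\mathcal A$ is unbounded.*

*Proof.* Suppose that such a trajectory is bounded. Since $\dot y\ge c_1\ge0$, the output converges. The derivatives $\dot y,\dots,y^{(r)}$ are uniformly continuous, so repeated use of Barbalat's lemma shows that they all tend to zero.

A limit point $\bar x$ of the trajectory therefore has $h(\bar x)\ge0$, $h^1(\bar x)=0$ and $h^r(\bar x,\mu(\bar x))=0$. Since $dh^0$ and $dh^1$ are independent, $\bar x$ is a limit of points with $h>0$ and $h^1<0$. These points lie in $\mathcal C\setminus\mathcal A$. By continuity $h^r(\bar x,\mu(\bar x))\ge s_k>0$, a contradiction. ∎

### 5.3 Control Synthesis and Timing Parameters for Bounded Operation

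From now on $r\ge2$. We use a vector $s^+$ of bounds for $h$ and a vector $s^-$ of bounds for $-h$, with means $\sigma^+$ and $\sigma^-$. For $\omega>0$, define
$$b_i=\sum_{a=0}^i\binom ia\omega^{-a}h^a\quad(0\le i\le p),\qquad w=\sum_{a=0}^{p-1}\binom pa\omega^{p-a}h^{a+1}.$$
Along trajectories $b_i=(1+\omega^{-1}d/dt)^iy$. Hence
$$\dot b_i=\omega(b_{i+1}-b_i)\quad(i<p),\qquad\omega^p\,\dot b_p=h^r(x,u)+w(x).\tag{4}$$
Let $\mathcal B=\{x:0\le b_i(x)\le H\text{ for }i=0,\dots,p\}$. Since $b_0=h$, this set lies in $\{0\le h\le H\}$.

Our policy steers $b_p$ toward an interval $[\underline c,\overline c]$. The initial set $\mathcal A_0$ consists of the states $x$ with $b_p(x)\in[\underline c,\overline c]$ for which some measurable $\beta:(-\infty,0)\to[\underline c,\overline c]$ satisfies
$$b_i(x)=\int_0^\infty\frac{\theta^{p-1-i}e^{-\theta}}{(p-1-i)!}\,\beta(-\theta/\omega)\,d\theta\qquad(0\le i<p).\tag{5}$$
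Constant functions $\beta$ show that $\mathcal A_0$ contains every rest state with level in $[\underline c,\overline c]$. The kernels in (5) are linearly independent, so $\mathcal A_0$ contains a neighborhood of each rest state with level in $(\underline c,\overline c)$.

**Theorem 5.6.** *Let $r\ge2$ and $0<\rho\le\min(\sigma^+,\sigma^-,s_k^+,s_k^-)$. Put $Q^\pm=\sum_{j<k}(\rho-s_j^\pm)_+\tau_j$, and suppose that*
$$\kappa_p\,\omega^rH\le2\rho,\qquad Q^+\omega^{-p}<\underline c<\overline c<H-Q^-\omega^{-p}.\tag{6}$$
*Suppose also that, for a continuous $\mu:\mathbb R^n\to\mathcal U_k$ and all $x\in\mathcal B$,*
$$\begin{aligned}&s_j^+\le h^r(x,u)\le-s_j^-&&\text{for }u\in\mathcal U_j,\ j<k,\\&h^r(x,\mu(x))\ge s_k^+&&\text{if }b_p(x)<\underline c,\\&h^r(x,\mu(x))\le-s_k^-&&\text{if }b_p(x)>\overline c.\end{aligned}\tag{7}$$
*Then every trajectory from $\mathcal A_0$ stays in $\mathcal B$, so $0\le h(x_t)\le H$ for all $t\ge0$. Parameters $\omega,\underline c,\overline c$ satisfying (6) exist whenever*
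$$H>(Q^++Q^-)\Big(\frac{\kappa_p\,(Q^++Q^-)}{2\rho}\Big)^p.\tag{8}$$

*Proof.* Extend the function $\beta$ from (5) by setting $\beta(t)=b_p(x_t)$ for $t\ge0$. Solving the linear equations in (4) gives
$$b_i(x_t)=\int_0^\infty\frac{\theta^{p-1-i}e^{-\theta}}{(p-1-i)!}\,\beta(t-\theta/\omega)\,d\theta\qquad(i<p,\ t\ge0).\tag{9}$$
Thus each $b_i(x_t)$ is an average of past values of $\beta$. The transfer function from $\beta$ to $b_i$ is $(1+\zeta/\omega)^{i-p}$.

We next express $w$ in the same way. We have $w=P(d/dt)\,y$, where $P(\zeta)=\zeta\big((\zeta+\omega)^p-\zeta^p\big)$ has degree $p$. Expanding $P$ in powers of $1+\zeta/\omega$ writes $w$ as a linear combination of $b_0,\dots,b_p$. So $w$ is the convolution of $\beta$ with the kernel whose Laplace transform is
$$\frac{P(\zeta)}{(1+\zeta/\omega)^p}=\omega^rG(\zeta/\omega),\qquad G(\zeta)=\zeta\Big(1-\Big(\frac\zeta{\zeta+1}\Big)^p\Big).$$
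By the binomial theorem, $G(\zeta)/\zeta=\sum_{i=0}^{p-1}(-1)^i\binom p{i+1}(\zeta+1)^{-i-1}$. This is the transform of $e^{-t}L_{p-1}^{(1)}(t)$, which equals $p$ at $t=0$. Using (2), we obtain
$$w(x_t)=\omega^r\Big(p\,\beta(t)-\int_0^\infty e^{-\theta}L_{p-1}^{(2)}(\theta)\,\beta(t-\theta/\omega)\,d\theta\Big).$$
Since $G(0)=0$, we may replace $\beta$ by $\beta-H/2$ in this formula. Consequently, as long as $\beta$ has stayed in $[0,H]$, we have $x_t\in\mathcal B$ by (9), and
$$|w(x_t)|\le\tfrac12\kappa_p\,\omega^rH\le\rho.\tag{10}$$

Suppose that $\beta$ first reaches $\{0,H\}$ at time $t^*$, and that $\beta(t^*)=0$. Let $t'\ge0$ be the last earlier time with $\beta(t')=\underline c$. On $(t',t^*)$ we have $\beta<\underline c$. So (4), (7) and (10) give $\omega^p\dot\beta\ge s^+_{\ell(t)}-\rho$ almost everywhere on this interval. Lemma 5.1 then yields
$$\beta(t^*)\ge\underline c-Q^+\omega^{-p}>0,$$
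a contradiction. The case $\beta(t^*)=H$ is symmetric, with $s^-$ in place of $s^+$. Thus the trajectory stays in $\mathcal B$.

For the last statement, take $\omega=(2\rho/(\kappa_pH))^{1/r}$. Suitable $\underline c$ and $\overline c$ exist when $H\omega^p>Q^++Q^-$, and this inequality is (8). ∎

A policy satisfying (7) is easy to construct. Suppose that continuous feedbacks $\mu^\pm$ with values in $\mathcal U_k$ satisfy $\pm h^r(x,\mu^\pm(x))\ge s_k^\pm$ on $\mathcal B$. Then we may take
$$\mu=(1-\chi)\mu^++\chi\mu^-,\qquad\chi=\min\Big(1,\frac{(b_p-\underline c)_+}{\overline c-\underline c}\Big).\tag{11}$$
This policy needs no clock and no memory. For an integrator chain it is a saturated affine feedback.

It is important that (10) is proved along trajectories. Maximizing $|w|$ over the box $0\le b_i\le H$ would replace $\kappa_p\le5p$ by $2^r-2$. We now show that linear growth in $p$ is optimal.

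### 5.4 Optimality of the Timing Parameters

The lower bound applies to any plant on which $s$ is enforceable. Its ordering assumption says that the attacker's influence does not grow along a block, as when corruption is followed by a restart.

**Theorem 5.7.** *Let $r\ge2$, $s_1\le\dots\le s_k$ and $s_1<0$. Put $E=\frac1T\int_0^T(-S(t))_+\,dt>0$. Let $s$ be enforceable on a set $\mathcal N\subseteq\{0\le h\le H\}$. Suppose that, from some initial state, a causal policy keeps the state in $\mathcal N$ against every adversary. Then $\sigma>0$ and*
$$H\ge E\Big(\frac{pE}{12\,\sigma}\Big)^p.$$

*Proof.* We first show that every $\psi\ge0$ in $C^r[0,\infty)$ with $\psi,\dots,\psi^{(r)}$ integrable satisfies
$$-\int_0^\infty\psi\,S'\,dt\le H\,\|\psi^{(r)}\|_1.\tag{12}$$
Multiplying $\psi$ by dilates of a smooth cutoff and passing to the limit, we may assume that $\psi$ has compact support.

Let $y_\infty$ be the attack-free output. Fix $t_0\ge0$. Let the adversary wait until $t_0$ and then attack periodically with the inputs $u_j$. Call the resulting output $y$, and put $\tilde y(t)=y(t_0+t)-y(t_0)$. Then $|\tilde y|\le H$ and $\tilde y^{(r)}\le S'$. By causality, $Jy(t_0)=Jy_\infty(t_0)$. Integrating by parts $r$ times gives
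$$\int_0^\infty\psi S'\,dt\ge\int_0^\infty\psi\,\tilde y^{(r)}dt\ge\sum_{i=1}^p(-1)^{r-i}\psi^{(p-i)}(0)\,y_\infty^{(i)}(t_0)-H\|\psi^{(r)}\|_1.$$
Average this inequality over $t_0$ with density $R^{-1}q(t_0/R)$, where $q$ is a smooth probability density compactly supported in $(0,1)$. By integration by parts, the average of $y_\infty^{(i)}$ has absolute value at most $HR^{-i}\|q^{(i)}\|_1$. Letting $R\to\infty$ proves (12).

We now choose $\psi$. Take $\varphi$ from Lemma 5.3, and extend it to negative arguments by its Taylor polynomial of degree $p$ at $0$. The extension is $C^p$, and its $p$-th derivative is absolutely continuous. On the negative axis, $\varphi\ge1$ and $\varphi^{(r)}=0$.

The function $S$ is convex on $[0,T]$ and $S(0)=0$. Hence $S\le T\sigma_+$ on $[0,T]$, and $\{t\in[0,T]:S(t)\le0\}$ is an interval $[0,\theta_0]$. For $\lambda>0$, put
$$\psi(t)=\frac1T\int_t^{t+T}\varphi\big(\lambda(\theta-\theta_0)\big)\,d\theta .$$
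This function is admissible in (12), and $\|\psi^{(r)}\|_1\le\lambda^p(\gamma_r+\eta)$. Since $S'$ has period $T$, Fubini's theorem gives
$$\int_0^\infty\psi S'\,dt=\int_0^\infty\varphi\big(\lambda(\theta-\theta_0)\big)\frac{S(\min(\theta,T))}T\,d\theta\le-E+\frac{\sigma_+}\lambda .$$
Here we used $\varphi\ge1$ and $S\le0$ for $\theta\le\theta_0$, and $\|\varphi\|_1=1$ for the remaining part. Substituting in (12) and letting $\eta\to0$ yields
$$E\le\frac{\sigma_+}\lambda+H\gamma_r\lambda^p\qquad\text{for all }\lambda>0 .$$

If $\sigma\le0$, this fails for small $\lambda$. So $\sigma>0$, and the choice $\lambda=r\sigma/(pE)$ gives
$$H\ge\frac E{a_r}\Big(\frac{pE}\sigma\Big)^p,\qquad a_r=\gamma_r\,r^r .$$
Finally, $a_2=12$ and $a_{r+1}/a_r=\frac{2(2r+1)}{r+1}(1+1/r)^r<4e<12$. Hence $a_r\le12^p$. ∎

We compare the two theorems on the *symmetric chain* $y^{(r)}=u$ with $h=y$. Its input sets are $\mathcal U_j=[s_j,-s_j]$ for $j<k$ and $\mathcal U_k=[-s_k,s_k]$, where $s_1\le\dots\le s_{k-1}\le0$ and $s_1<0<s_k$. Define
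$$D=\sum_{j<k}|s_j|\tau_j,\qquad\tau_k=(1+\varepsilon)\frac D{s_k},\qquad T_0=\tau_a+\frac D{s_k}.$$
Here $D$ is the impulse of one attack, and $\varepsilon$ is the relative surplus of recovery time. Let $H^*$ be the infimum of the $H$ for which some causal policy, from some initial state, guarantees $0\le y\le H$.

**Corollary 5.8.** *For the symmetric chain with $r\ge2$, the range $H^*$ is finite if and only if $\varepsilon>0$. For $0<\varepsilon\le1$,*
$$\frac D4\Big(\frac{p\,T_0}{24\,\varepsilon}\Big)^p\le H^*\le4D\Big(\frac{10\,p\,T_0}{\varepsilon}\Big)^p .$$
*Every $H$ above the upper bound is achieved by the static feedback (11).*

*Proof.* We have $\sigma=\varepsilon D/T\le s_k$. The first statement follows from Theorem 5.7 and from Theorem 5.6 with $s^\pm=s$ and $\rho=\sigma$.

Let $0<\varepsilon\le1$, so that $T=T_0+\varepsilon D/s_k\le2T_0$. The convex function $S$ vanishes at $0$ and at $T_0$, and $S(\tau_a)=-D$. Hence $E\ge DT_0/(2T)$. This gives $E\ge D/4$ and $E/\sigma\ge T_0/(2\varepsilon)$, and the lower bound follows from Theorem 5.7.

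For the upper bound, $Q^\pm=D+\sigma\tau_a\le2D$ and
$$\frac{Q^\pm}\sigma=\frac T\varepsilon+\tau_a=\frac{(1+\varepsilon)T_0}\varepsilon\le\frac{2T_0}\varepsilon .$$
Substitute these in (8) and use Lemma 5.2. ∎

Within the regime $\varepsilon\le1$, the least recovery time that achieves a range $H$ is therefore
$$\tau_k=\frac D{s_k}\Big(1+\Theta(1)\,(r-1)\,T_0\,(D/H)^{1/(r-1)}\Big),$$
with absolute constants. Clocks, memory and nonlinear feedback can reduce the surplus $\varepsilon$ required by (11) by at most a constant factor, whatever the value of $r$.

For $r=2$ we can identify the leading constant. Put $\nu=\sigma T$, $B(t)=\sigma t-S(t)$ and $V=\frac1T\int_0^TB\,dt$. Convexity of $S$ gives $B\ge0$ on $[0,T]$.

**Proposition 5.9.** *For the symmetric chain with $r=2$ and $\varepsilon>0$,*
$$\frac{(2V-\nu)_+^2}{2\sigma}\le H^*\le\frac{(2V+2\nu)^2}{2\sigma}.$$
*Hence $H^*=(1+O(\varepsilon))\,2V^2/\sigma$ as $\varepsilon\to0$, with $s$ and $\tau_1,\dots,\tau_{k-1}$ fixed. For $k=2$ this is $(1+O(\varepsilon))\,DT_0/(2\varepsilon)$.*

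*Proof.* Write $v=\dot y$ and $V'=V-\nu/2=-\frac1T\int_0^TS\,dt$.

*Lower bound.* The adversary first attacks periodically with $u=-s_j$. Then $\ddot y\ge-S'$, so
$$y((N+1)T)-y(NT)\ge T\big(v(NT)+V'\big).$$
Since $y$ is bounded, for each $\eta>0$ some $N$ has $v(NT)\le-V'+\eta$. From that time on, the adversary uses $u=s_j$, so that $\ddot y\le S'$. In the $i$-th following block, counted from $i=0$, the output falls by at least $T(2V'-\eta-i\nu)$. The positive terms of this sequence sum to at least
$$\int_0^\infty(2V'-\eta-\sigma t)_+\,dt=\frac{(2V'-\eta)_+^2}{2\sigma}.$$
Let $\eta\to0$.

*Upper bound.* Let $H=(2V+2\nu)^2/(2\sigma)$, and define
$$F(y,v)=y-VT-\frac{(V-v)_+^2}{2\sigma},\qquad\mathcal R^+=\{F\le0,\ v\le V+\nu\}.$$
Let $\mathcal R^-$ be the image of $\mathcal R^+$ under $(y,v)\mapsto(H-y,-v)$. A common point of these sets would have $|v|\le V+\nu$. By convexity in $v$, it would also satisfy
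$$H\le2VT+\frac{(V-v)_+^2+(V+v)_+^2}{2\sigma}\le\frac{4V\nu+(2V+\nu)^2}{2\sigma}<H .$$
So the two closed sets are disjoint. Choose a smooth $\mu$ with values in $\mathcal U_k$ that equals $\pm s_k$ on $\mathcal R^\pm$. Start at $(H/2,0)$, where $F\ge0$. By symmetry it suffices to prove $y\ge0$.

In $l_k$ we have $\dot F=v+(V-v)_+\dot v/\sigma\ge V\ge0$ wherever $F<0$. This holds because $\dot v=s_k\ge\sigma$ when $F<0$ and $v<V$. Thus $\{F\ge0\}$ is invariant in $l_k$, and $y\ge0$ on this set.

Consider a block that starts at time $0$ with $F\ge0$, and put $d=(V-v(0))_+$. Let $\bar t$ be the first time in $[\tau_a,T]$ with $F\ge0$, or $T$ if there is none. On $[0,\bar t]$ we have
$$v(t)\ge V-d+S(t).$$
Indeed, this holds at time $0$. Wherever it fails, $v<V+\nu$, and hence $\dot v\ge S'$. Integrating, and using $y(0)\ge VT+d^2/(2\sigma)$, we get
$$y(t)\ge\frac{(d-\sigma t)^2}{2\sigma}+Vt+\Big(VT-\int_0^tB\Big)\ge\frac{(d-\sigma t)^2}{2\sigma}+Vt\ge0 .$$
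If $\bar t=T$, this bound and $V-v(T)\le d-\nu$ give $F\ge0$ at time $T$. So every block is safe and ends in $\{F\ge0\}$.

Finally, $\nu=\varepsilon D$ and $V=T_0^{-1}\int_0^{T_0}|S|\,dt+O(\varepsilon)$. The leading term of $V$ is positive, and it equals $D/2$ when $k=2$. This gives the asymptotic formulas. ∎

The sign of $\sigma$ is also decisive for an individual nonlinear plant near a rest state.

**Corollary 5.10.** *Let $r=n\ge2$ and let $\bar x$ be a rest state. Put*
$$s_j^\pm=\min_{u\in\mathcal U_j}\pm h^r(\bar x,u)\quad(j<k),\qquad s_k^\pm=\max_{u\in\mathcal U_k}\pm h^r(\bar x,u).$$
*Suppose that both vectors are nondecreasing with negative first entry. Run the architecture with timing parameters $\delta\tau_1,\dots,\delta\tau_k$.*

*(a) If $\min(\sigma^+,\sigma^-)>0$, then for any neighborhood of $\bar x$ and all sufficiently small $\delta$, a static feedback keeps the trajectories from $\bar x$ in that neighborhood.*

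*(b) If $\min(\sigma^+,\sigma^-)<0$, there is a neighborhood of $\bar x$ in which no causal policy can keep the state, for any $\delta>0$.*

*Proof.* The means $\sigma^\pm$ do not depend on $\delta$.

(a) Lower all entries slightly, keeping $\sigma^\pm>0$. By continuity, (7) holds near $\bar x$ for the policy (11) with constant $\mu^\pm$. Choose parameters satisfying (6) for $\delta=1$. For general $\delta$, condition (6) remains true if we multiply $H,\underline c,\overline c$ by $\delta^r$ and divide $\omega$ by $\delta$.

Add a constant to $h$ so that $h(\bar x)=\underline c$. On $\mathcal B$ we have $|h^i|\le(2\omega)^iH=O(\delta^{r-i})$ for $i\le p$. Since $z$ is a local diffeomorphism, the component of $\mathcal B$ containing $\bar x$ shrinks to $\bar x$ as $\delta\to0$. The proof of Theorem 5.6 uses (7) only on this component.

(b) Replacing $h$ by $-h$ if necessary, assume $\sigma^+<0$. Raise all entries of $s^+$ by the same small amount, keeping $\sigma^+$ and $s_1^+$ negative. The resulting vector is enforceable on a bounded neighborhood of $\bar x$. Add a constant to $h$ to make it nonnegative there, and apply Theorem 5.7. ∎

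## 6 Case Study

We consider a simplified form of the adaptive cruise control example in [1]. The leader drives at constant speed, and we neglect drag. Let $h$ be the distance between the vehicles minus the required distance $2$. Then $\ddot h=-u$ with $|u|\le1$, which is a symmetric chain after changing the sign of $u$.

We use the BFT++ timing of [1]. Corruption and restoration last $0.2$ seconds each, and the input is adversarial in both. Thus $s=(-1,-1,1)$, $D=0.4$ and $T_0=0.8$. All values below come from the formulas of Section 5.

**Recovery time $\tau_3<0.4$.** Here $\sigma<0$. By Theorem 5.4, no initial state and no policy can guarantee safety.

**Recovery time $\tau_3=0.4$.** Here $\sigma=0$. Safety is possible by Theorem 5.4. However, Theorem 5.7 shows that no safe policy can also guarantee a bound on the distance.

**Recovery time $\tau_3=0.5$.** Here $T=0.9$, $\sigma=1/9$, $\nu=0.1$ and $V=2/9$.

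- Since $W(T)=-0.155$, condition (C4) forces $c_1\ge0.155/0.9>0.17$. Under any design certified by [1], the distance grows by more than $0.17$ per second for as long as no attack occurs.
- The local minima of $W$ are $-0.16$, $-0.24$, $-0.24$ and $-0.16$, after which $W$ is nondecreasing. So $c^*=0.24$. By Theorem 5.4, a follower at matched speed can be kept safe exactly when the distance is at least $2.24$.
- By Proposition 5.9, a static feedback keeps the distance in $[2,\,3.87]$ under every admissible sequence of attacks. No causal policy can guarantee an interval shorter than $0.53$.

## 7 Conclusion

We determined the largest set that constant derivative bounds can certify as safe in the timing model of [1]. We also gave conditions for bounded operation at every relative degree $r\ge2$, which the level sets of [1] cannot provide under continuous feedback with a positive recovery bound. For symmetric integrator chains with $\varepsilon\le1$, the resulting surplus of recovery time is optimal up to an absolute constant, and for $r=2$ we found the leading constant.

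These optimality statements concern plants that attain the bounds, or small neighborhoods of a rest state. A plant whose control authority varies strongly with the state may tolerate more. The leading constant for $r\ge3$ and the effect of sampling remain open.
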